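\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tbar}{\overline{\mathcal{T}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\newtheorem{The}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Def}[equation]{Definition}

\title{From weak transport to a converse of\\ Caffarelli's contraction theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

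\begin{document}
\maketitle

\begin{abstract}
Let $\mu,\nu$ be probability measures on $\RR^n$ with finite second moments, neither concentrated on a hyperplane. We prove that the quadratic optimal transport from $\mu^{\otimes N}$ to $\nu^{\otimes N}$ is given by a contraction, for every $N$ and every scalar product on $\RR^{nN}$, if and only if $\nu$ is a homothetic contraction of $\mu$, or $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ with $\Hess V(x)\leq \Hess W(y)$ for all $x,y$, in a weak sense. The same alternative characterizes equality of the weak and classical transport costs for all convex costs and all tensor powers. When the densities are positive and of class $C^2$ and one of them is Gaussian, equality for all convex costs at $N=2$ already forces the Hessian inequality.
\end{abstract}
key words: Weak transport costs; Caffarelli's contraction theorem; Tensorization; Log-concave measures; Knothe map

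\section{Introduction}
\subsection{Weak transport cost and Caffarelli's theorem}
We write $\cP_2(\RR^n)$ for the probability measures on $\RR^n$ with finite second moment and $\|.\|$ for the Euclidean norm. A \emph{cost} is any convex function $\theta:\RR^n\to[0,\infty)$; no symmetry is assumed. The classical transport cost and the weak transport cost of Gozlan, Roberto, Samson and Tetali \cite{GRST} are
\[
\T_\theta(\mu,\nu)=\inf \E\,\theta(X-Y),\qquad
\tbar_\theta(\nu|\mu)=\inf \E\,\theta\big(X-\E(Y|X)\big),
\]
where $X$ has law $\mu$ and $Y$ has law $\nu$. Write $\eta\preceq\nu$ if $\int f\,d\eta\leq\int f\,d\nu$ for all convex $f$. Strassen's theorem and Jensen's inequality give (see \cite{GRSST,GJ})
\begin{equation}\label{order}
\tbar_\theta(\nu|\mu)\leq \T_\theta(\mu,\eta)\qquad\text{for all }\eta\preceq\nu .
\end{equation}

Shu \cite{Shu} asked when $\tbar_\theta(\nu|\mu)=\T_\theta(\mu,\nu)$. For absolutely continuous measures on the line and even, strictly convex costs, he showed that this happens exactly when $F_\mu^{-1}-F_\nu^{-1}$ is non-decreasing, provided the weak cost is finite; see also \cite{BBP}. For the quadratic cost, Gozlan and Juillet gave the answer in every dimension. Call the pair $(\mu,\nu)$ \emph{contracting} if $\nu=\nabla\phi\#\mu$ for a convex $C^1$ function $\phi$ with $1$-Lipschitz gradient.

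\begin{The}\label{GJ} \cite[Theorem 2.1]{GJ}
Let $\mu,\nu\in\cP_2(\RR^n)$ and $\theta=\|.\|^2$. Then $\tbar_\theta(\nu|\mu)=\T_\theta(\mu,\nu)$ if and only if $(\mu,\nu)$ is contracting.
\end{The}

The main source of contracting pairs is Caffarelli's theorem \cite{Caf}: if $\mu$ is Gaussian and $d\nu/d\mu$ is log-concave, then $(\mu,\nu)$ is contracting. Fathi, Gozlan and Prod'homme \cite{FGP} derived it from theorem \ref{GJ}. We use the following form of its hypothesis, in which no Gaussian measure appears.

\begin{Def}
The pair $(\mu,\nu)$ satisfies condition $\mathrm{(C)}$ if $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$, where $V:\RR^n\to\RR$ is continuous, $W:\RR^n\to(-\infty,\infty]$ is convex, and $y\mapsto W(y)-V(y+z)$ is convex for every $z\in\RR^n$.
\end{Def}

For $V,W$ of class $C^2$, this says that $\Hess V(x)\leq\Hess W(y)$ for all $x,y$. The convexity of $W$ is then automatic, because the integrability of $e^{-V}$ gives $\sup_x\partial_{ee}V(x)>0$ for every $e\neq0$.

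Lipschitz bounds for the Brenier map are now known under many other assumptions, see for instance \cite{CFJ,CFS,AF,Gw}. The recent preprints \cite{P1,P2} obtain contractions through projections in the convex order. These results give sufficient conditions. We are concerned with the opposite implication, for which we know of no earlier result. A single contraction clearly does not imply (C), since a Lipschitz image of the Gaussian measure on the line need not be log-concave.

\subsection{Presentation of the results}
Condition (C) is preserved by products and does not refer to a scalar product. Any consequence of it therefore holds for all tensor powers and in all linear coordinates. This leads to two questions.
\begin{itemize}
\item Does the contraction property, required in this form, imply (C)?
\item For which measures do the weak and classical costs agree for every cost?
\end{itemize}

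In section 2 we answer both for tensor powers. Let $\mu,\nu\in\cP_2(\RR^n)$, neither concentrated on a hyperplane. Theorem \ref{main} shows that the two properties, required for all tensor powers, are equivalent. They hold if and only if (C) holds or $\nu$ is a homothetic contraction of $\mu$. No density is assumed: outside the homothetic case, the existence of densities and the log-concavity of $\nu$ are part of the conclusion.

The new part is necessity; sufficiency is a short adaptation of the argument of \cite{FGP}. Recovering a hypothesis from a dimension-free conclusion is in the spirit of Gozlan's characterization of Talagrand's inequality \cite{Goz}, but the proof is different. From a non-homothetic pair we produce two Gaussian pairs with different variance ratios. These allow us to tilt the two measures independently, and then to compare them along arbitrary parallel lines.

In section 3 we assume that the densities are positive and of class $C^2$, and that one of them is Gaussian. Theorem \ref{two} shows that equality of the two costs between $\mu\otimes\mu$ and $\nu\otimes\nu$, for all costs, already implies (C). Thus, for a Gaussian source, the Lipschitz condition which answers Shu's question on the line becomes Caffarelli's condition in the plane. We do not know whether a bounded number of copies suffices for general pairs, or for quadratic costs alone.

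In section 4 we deduce that, for non-homothetic positive $C^2$ densities, Caffarelli's bound equals the supremum of the Lipschitz constants over tensor powers and linear coordinates. We also show that, homotheties aside, (C) is the weakest contraction criterion preserved by these operations.

\section{Weak transport between tensor powers}
A pair $(\mu,\nu)$ of measures in $\cP_2(\RR^d)$ is \emph{non-degenerate} if neither is concentrated on an affine hyperplane. It is \emph{homothetic with ratio $\rho>0$} if $\nu$ is the image of $\mu$ by a map $x\mapsto a+\rho x$.

\begin{The}\label{main}
For a non-degenerate pair $(\mu,\nu)$ in $\cP_2(\RR^n)$, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $N\geq1$ and every cost $\theta$ on $\RR^{nN}$,
\[\tbar_\theta(\nu^{\otimes N}|\mu^{\otimes N})=\T_\theta(\mu^{\otimes N},\nu^{\otimes N}).\]
\item[(ii)] For every $N\geq 1$ and every invertible linear map $B$ of $\RR^{nN}$, the pair $(B\#\mu^{\otimes N},B\#\nu^{\otimes N})$ is contracting.
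\item[(iii)] The pair $(\mu,\nu)$ is homothetic with ratio $\rho\leq1$, or it satisfies $\mathrm{(C)}$.
\end{itemize}
\end{The}

By theorem \ref{GJ}, statement (ii) is statement (i) for the costs $\|Bz\|^2$. The next three subsections prepare the proof that (ii) implies (iii).

\subsection{Limits and conditioning}
Products, linear images and limits of pairs are taken componentwise. Call a pair \emph{good} if all its images by invertible linear maps are contracting. We sometimes denote a pair by random variables $(X,Y)$; only their two laws matter.

\begin{Lem}\label{limits}
Within $\cP_2$, contracting pairs and good pairs are preserved by weak limits and by translating either measure. The image of a good pair by a surjective linear map is good.
\end{Lem}

\begin{proof}
Translations are clear. Suppose that $\nu_j=\nabla\phi_j\#\mu_j$ with $\nabla\phi_j$ $1$-Lipschitz, and that both sequences of measures converge. By tightness, $\nabla\phi_j(0)$ is bounded. A subsequence converges locally uniformly to the $1$-Lipschitz gradient of a convex function, which maps one limit measure to the other. Finally, a surjection $\RR^d\to\RR^k$, viewed as a map into $\RR^k\times\{0\}\subset\RR^d$, is a limit of invertible maps, and we may restrict the limiting convex function to this subspace.
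\end{proof}

The next lemma uses a degenerating cost, a device which we take from Carlier, Galichon and Santambrogio \cite{CGS}. Write $x=(x',x'')\in\RR^k\times\RR^m$. Let $\mu',\nu'$ be the first marginals and $\mu_{x'},\nu_{y'}$ the conditional laws.

\begin{Lem}\label{cond}
Let $\mu,\nu\in\cP_2(\RR^k\times\RR^m)$ with $\mu',\nu'$ absolutely continuous, and let $R$ be the Brenier map from $\mu'$ to $\nu'$. Let $\theta$ be a cost on $\RR^m$ with at most quadratic growth, and set $\theta_\epsilon(z)=\|z'\|^2+\epsilon\theta(z'')$. If $\tbar_{\theta_\epsilon}(\nu|\mu)=\T_{\theta_\epsilon}(\mu,\nu)$ for all $\epsilon>0$, then
\[
\tbar_\theta(\nu_{R(x')}|\mu_{x'})=\T_\theta(\mu_{x'},\nu_{R(x')})\qquad\text{for $\mu'$-almost all }x'.
\]
\end{Lem}

\begin{proof}
Denote the two sides by $\overline t(x')\leq t(x')$, and put $c=\int\|x'-R(x')\|^2d\mu'$. The map $R$ is injective outside a null set. Hence the couplings of $\mu,\nu$ with $y'=R(x')$ are exactly those obtained from a measurable family of couplings of $\mu_{x'}$ and $\nu_{R(x')}$. A measurable choice of nearly optimal weak plans gives
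\[
\tbar_{\theta_\epsilon}(\nu|\mu)\leq c+\epsilon\int\overline t\,d\mu'.
\]
If $\pi_\epsilon$ is optimal for $\T_{\theta_\epsilon}$, then $\T_{\theta_\epsilon}(\mu,\nu)\geq c+\epsilon\int\theta(x''-y'')\,d\pi_\epsilon$. Thus $\int\theta(x''-y'')\,d\pi_\epsilon\leq\int\overline t\,d\mu'$. A limit point $\pi$ of $\pi_\epsilon$ as $\epsilon\to0$ minimizes $\int\|x'-y'\|^2d\pi$, so $y'=R(x')$ $\pi$-almost surely. Therefore
\[
\int t\,d\mu'\leq\int\theta(x''-y'')\,d\pi\leq\int\overline t\,d\mu'<\infty,
\]
and $t=\overline t$ almost everywhere.
\end{proof}

Until the end of subsection \ref{sec:hess}, fix a pair satisfying statement (ii) of theorem \ref{main}. Its tensor powers form a family of non-degenerate good pairs which is closed under products. By Zorn's lemma, it is contained in a maximal such family $\cD$.

\begin{Lem}\label{closed}
The family $\cD$ is closed under the following operations:
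\begin{itemize}
\item[(a)] translation of either measure, and surjective linear maps;
\item[(b)] weak limits, if the limit is a non-degenerate pair in $\cP_2$;
\item[(c)] conditioning on the first coordinate, $(\mu,\nu)\mapsto(\mu_s,\nu_{R(s)})$, for any $s\in\RR$, if the first marginals have positive densities and the conditional laws are weakly continuous, non-degenerate and in $\cP_2$.
\end{itemize}
\end{Lem}

\begin{proof}
Each operation preserves goodness. For (a) and (b) this is lemma \ref{limits}. For (c), apply lemma \ref{cond} to $\theta(z'')=\|Bz''\|^2$, with $B$ in a countable dense set of invertible maps. Lemma \ref{limits} extends the conclusion to all $B$ and all $s$, since $R$ is an increasing homeomorphism.

Let $Q$ be obtained from members of $\cD$ by one of the operations, and let $P\in\cD$. Performing the operation on $k$ factors of a product shows that $Q^{\otimes k}\otimes P$ is good, and so is its projection $Q^{\otimes k}$. Hence all products of members of $\cD\cup\{Q\}$ are good. By maximality, $Q\in\cD$.
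\end{proof}

One case of (c) will be used repeatedly. Let $(X,Y)\in\cD$ have laws $\mu,\nu$ on $\RR^d$. Let $(\xi,\zeta)\in\cD$ be real, independent of $(X,Y)$, with bounded continuous positive densities $p,q$. For $e\in\RR^d$, let $R$ be the increasing map from the law of $\langle e,X\rangle+\xi$ to that of $\langle e,Y\rangle+\zeta$. Conditioning on these sums gives, after normalization,
\begin{equation}\label{observe}
\Big(p\big(s-\langle e,x\rangle\big)\mu(dx),\ q\big(R(s)-\langle e,y\rangle\big)\nu(dy)\Big)\in\cD\qquad\text{for all }s\in\RR .
\end{equation}

\subsection{Two Gaussian pairs}
The \emph{ratio} of a one-dimensional pair $(X,Y)\in\cD$ is $\rho=(\Var Y/\Var X)^{1/2}$. Below, $Z$ is a standard Gaussian variable independent of everything else. By the central limit theorem and lemma \ref{closed}, $(Z,\rho Z)\in\cD$ for every ratio $\rho$.

\begin{Lem}\label{ratios}
If all one-dimensional members of $\cD$ have the same ratio $\rho$, then every member of $\cD$ is homothetic with ratio $\rho$.
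\end{Lem}

\begin{proof}
By centering and the Cram\'er--Wold theorem, it suffices to treat a one-dimensional pair $(X,Y)\in\cD$, with laws $\mu,\nu$. Set $(\xi,\zeta)=(X+Z,Y+\rho Z)\in\cD$. The densities $p=e^{-v}$ and $q=e^{-w}$ of $\xi,\zeta$ are smooth, have bounded derivatives and vanish at infinity. We will show that the increasing map $R$ from $\xi$ to $\zeta$ is affine. Its slope is then $\rho$, and dividing characteristic functions shows that $Y-\E Y$ has the law of $\rho(X-\E X)$.

Let $(U,U')\in\cD$ be real with all moments finite, and let $\kappa_3$ denote the third central moment. Apply \eqref{observe} to $(U,U')$ with $e=\epsilon$, and let $s_\epsilon$ be the point matched with $s$. Then $s_\epsilon\to R(s)$ as $\epsilon\to0$. Since
\[
p(s-\epsilon u)=p(s)\big(1+\epsilon v'(s)u+O(\epsilon^2u^2)\big),
\]
and likewise for $q$, the variances of the new pair are
\[
\Var U+\epsilon v'(s)\kappa_3(U)+o(\epsilon),\qquad \Var U'+\epsilon w'(R(s))\kappa_3(U')+o(\epsilon).
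\]
This pair also has ratio $\rho$, so
\begin{equation}\label{third}
\rho^2\kappa_3(U)\,v'(s)=\kappa_3(U')\,w'(R(s))\qquad\text{for all }s .
\end{equation}

Suppose first that $(\kappa_3(U),\kappa_3(U'))\neq(0,0)$ for some such pair. Neither $v'$ nor $w'$ vanishes identically, so \eqref{third} gives $w'\circ R=cv'$ for a constant $c$. Differentiating $\log R'=w\circ R-v$, we obtain $(1/R')'=v'\,(1/R'-c)$. Thus
\[
1/R'=c+Ce^{v}
\]
for a constant $C$. Recall that $v\to\infty$ at infinity. If $C<0$, then $R'$ takes negative values. If $C>0$, then $R'=O(p)$ at infinity and $R$ is bounded. Both are impossible, so $R'$ is constant.

Suppose now that all these third central moments vanish. Apply \eqref{observe} to $(X,Y)$ with $e=1$ and the noise $(Z,\rho Z)$. For every $s$, the normalization of $e^{sx-x^2/2}\mu(dx)$ has third central moment zero. The logarithm of the Laplace transform of $e^{-x^2/2}\mu(dx)$ is therefore quadratic. Hence this measure is a multiple of a Gaussian measure, and $\mu$ is Gaussian. The same holds for $\nu$, because $R$ is onto. Again $R$ is affine.
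\end{proof}

\subsection{Tilts, sections and Hessians}\label{sec:hess}
In this subsection we assume that $\cD$ has two different ratios. Measures are written up to normalization.

\begin{Lem}\label{tilt}
Let $(\mu,\nu)\in\cD$ have everywhere finite Laplace transforms on $\RR^d$. Then $(e^{\alpha\langle e,x\rangle}\mu,\,e^{\beta\langle e,y\rangle}\nu)\in\cD$ for all $e\in\RR^d$ and $\alpha,\beta\in\RR$.
\end{Lem}

\begin{proof}
Let $X,Y$ have laws $\mu,\nu$, and put $U=\langle e,X\rangle$, $U'=\langle e,Y\rangle$. Let $\rho$ be a ratio. For $\sigma>0$ and any $M$,
\[
\PP(U\geq-M)\,\PP(Z>\sigma/\epsilon+\epsilon M)\leq\PP(\epsilon U+Z>\sigma/\epsilon)\leq e^{-\sigma^2/2\epsilon^2}\,\E e^{\sigma U}.
\]
Hence $\epsilon^2\log\PP(\epsilon U+Z>\sigma/\epsilon)\to-\sigma^2/2$ as $\epsilon\to0$. Similarly, for $\tau>0$, $\epsilon^2\log\PP(\epsilon U'+\rho Z>\tau/\epsilon)\to-\tau^2/2\rho^2$. So the increasing map from $\epsilon U+Z$ to $\epsilon U'+\rho Z$ sends $\sigma/\epsilon$ to a point $s_\epsilon$ with $\epsilon s_\epsilon\to\rho\sigma$. The corresponding weights in \eqref{observe} are proportional to
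\[
\exp\Big(\sigma U-\frac{\epsilon^2U^2}{2}\Big)\qquad\text{and}\qquad\exp\Big(\frac{\epsilon s_\epsilon}{\rho^2}U'-\frac{\epsilon^2U'^2}{2\rho^2}\Big).
\]
Letting $\epsilon\to0$ proves the lemma for $(\alpha,\beta)=\sigma(1,1/\rho)$. Replacing $e$ by $-e$ covers $\sigma<0$. Tilts can be performed successively, and two different vectors $(1,1/\rho)$ span $\RR^2$.
\end{proof}

\begin{Lem}\label{sections}
Let $(e^{-V},e^{-W})\in\cD$, with $V,W$ continuous on $\RR^d$ and bounded below by $c\|.\|^2-C$ for some $c>0$. For all $x,y\in\RR^d$ and $e\neq0$, the pair $(e^{-V(x+se)}ds,\,e^{-W(y+se)}ds)$ belongs to $\cD$.
\end{Lem}

\begin{proof}
By lemma \ref{closed}(a), assume that $x=y=0$ and that $e$ is the last basis vector. If $d>1$, use lemma \ref{tilt} in the first coordinate to give both first marginals the median $0$. This is possible because the tilted mass of a half-line takes every value in $(0,1)$. Now $R(0)=0$. By lemma \ref{closed}(c), the restrictions of the two densities to the hyperplane $\{x_1=0\}$ form a pair in $\cD$. The tilts do not affect these restrictions. Repeat this $d-1$ times.
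\end{proof}

\begin{Pro}\label{hess}
Let $(e^{-V},e^{-W})\in\cD$, with $V,W$ of class $C^2$ and bounded from below. Then $\Hess V(x)\leq\Hess W(y)$ for all $x,y$.
\end{Pro}

\begin{proof}
Apply \eqref{observe} with the noise $(Z,\rho Z)$ to $\epsilon$ times each coordinate in turn. This adds $\epsilon^2\|x\|^2/2$ to $V$ and $\epsilon^2\|y\|^2/2\rho^2$ to $W$, up to affine terms. Since $\epsilon$ is arbitrary, we may assume the growth condition of lemma \ref{sections}.

Suppose that $\partial_{ee}V(x)>\partial_{ee}W(y)$ for some $x,y,e$. Both second derivatives are continuous and take positive values. Changing $x,y$ if necessary, we may assume that
\begin{equation}\label{wrong}
\partial_{ee}V(x)>\partial_{ee}W(y)>0 .
\end{equation}
Laplace's method only detects the Hessian at a global minimum. We create such a minimum by summing over scales. Set
\[
g_V(s)=\frac{V(x+se)+V(x-se)-2V(x)}{s^2},\qquad g_V(0)=\partial_{ee}V(x),
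\]
and define $g_W$ in the same way at $y$. These continuous functions are positive at $0$ and have a positive lower limit at infinity. So there are $c,C>0$ and an integer $J$ such that both are at least $-C$ everywhere, and at least $c$ unless $2^{-J}\leq|s|\leq2^J$. For a given $s$, at most $2J+1$ of the numbers $2^{-k}s$ lie in that range. We can therefore fix $K$ such that
\begin{equation}\label{scales}
\sum_{k=m+1}^{m+K}g_V(2^{-k}s)\geq1,\qquad\sum_{k=m+1}^{m+K}g_W(2^{-k}s)\geq1\qquad\text{for all }m\geq0,\ s\in\RR .
\end{equation}

Take $N=2\sum_{k=m+1}^{m+K}4^k$ copies of the pair. Apply lemma \ref{sections} at the points $(x,\dots,x)$ and $(y,\dots,y)$, in the direction which has, for each $k$, $4^k$ components $2^{-k}e$ and $4^k$ components $-2^{-k}e$. We obtain a member of $\cD$ with potentials
\[
s^2\sum_{k=m+1}^{m+K}g_V(2^{-k}s)\qquad\text{and}\qquad s^2\sum_{k=m+1}^{m+K}g_W(2^{-k}s).
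\]
Let $m\to\infty$. By \eqref{scales} and dominated convergence, the limit is a Gaussian pair with variances $1/(2K\partial_{ee}V(x))$ and $1/(2K\partial_{ee}W(y))$. It is contracting, so the second variance is at most the first. This contradicts \eqref{wrong}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We have seen that (i) implies (ii).

\medskip
$(ii)\Rightarrow(iii)$: Let $(X,Y)$ have laws $\mu,\nu$, and construct $\cD$ as above. Every ratio is at most $1$. If there is only one ratio, lemma \ref{ratios} concludes.

Otherwise, fix a ratio $\rho$ and a standard Gaussian vector $Z$. For $t>0$, the pair $(X+tZ,Y+\rho tZ)$ is in $\cD$ and has smooth bounded positive densities $e^{-V_t},e^{-W_t}$. Proposition \ref{hess} gives
\begin{equation}\label{smooth}
\Hess V_t(x)\leq\Hess W_t(y)\qquad\text{for all }x,y .
\end{equation}
In particular $W_t$ is convex, so the weak limit $\nu$ is log-concave. By Borell's theorem \cite{Bor}, a log-concave measure not concentrated on a hyperplane has a density $e^{-W}$ with $W$ convex. We may take $W$ finite exactly on an open convex set $\Omega$. Then $W_t\to W$ locally uniformly on $\Omega$.

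Fix a closed ball in $\Omega$ with center $y_0$ and radius $r$. For a unit vector $e$,
\[
r^2\inf_y\partial_{ee}W_t(y)\leq W_t(y_0+re)+W_t(y_0-re)-2W_t(y_0).
\]
Together with \eqref{smooth}, this gives $\Hess V_t\leq\Lambda\,\mathrm{Id}$ for a constant $\Lambda$ and all small $t$. Consequently,
\[
1\geq\int e^{-V_t(x)-\langle\nabla V_t(x),z\rangle-\Lambda\|z\|^2/2}dz=\Big(\frac{2\pi}{\Lambda}\Big)^{n/2}e^{-V_t(x)+\|\nabla V_t(x)\|^2/2\Lambda}.
\]
Hence, for a suitable constant $C$, the functions $(V_t+C)^{1/2}$ are uniformly Lipschitz. By tightness, the minima of $V_t$ on some fixed ball are bounded above. Along a subsequence, $V_t$ therefore converges locally uniformly to a continuous $V$, and $\mu=e^{-V}dx$. By \eqref{smooth}, $W_t-V_t(\cdot+z)$ is convex. Passing to the limit on $\Omega$ gives (C).

\medskip
$(iii)\Rightarrow(i)$: Both alternatives pass to tensor powers, so we take $N=1$. We must show that $\T_\theta\leq\tbar_\theta$. Every cost $\theta$ is an increasing limit of Lipschitz costs $\theta_j$, and then $\T_{\theta_j}\to\T_\theta$ and $\tbar_{\theta_j}\leq\tbar_\theta$. So assume that $\theta$ is $L$-Lipschitz.

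Suppose that $\nu$ is the image of $\mu$ by $x\mapsto a+\rho x$. Given any coupling $(X,Y)$, put $D=(1-\rho)X-a$ and $D'=(1-\rho)(Y-a)/\rho-a$. These have the same law, $\T_\theta(\mu,\nu)\leq\E\theta(D)$, and
\[
D=(1-\rho)\big(X-\E(Y|X)\big)+\rho\,\E(D'|X).
\]
For $\rho<1$, convexity gives $\E\theta(D)\leq\E\theta(X-\E(Y|X))$. For $\rho=1$, the same bound is Jensen's inequality.

Suppose now that (C) holds. We follow the entropic argument of \cite{FGP}. By gluing couplings, both costs are $L$-Lipschitz in $\nu$ for the Wasserstein distance of order one. We may thus replace $\nu$ by its normalized restriction to a convex body $K$ in the interior of $\{W<\infty\}$. For $\epsilon>0$ and $u\in C(K)$, set
\begin{align*}
g_u(x)&=-\epsilon\log\int_K e^{-(u(y)+\theta(x-y))/\epsilon}\,d\nu(y),\\
\Phi u(y)&=\epsilon\log\int e^{(g_u(x)-\theta(x-y))/\epsilon}\,d\mu(x).
\end{align*}
The function $g_u(x)-\theta(x-y)$ is bounded on $\RR^n\times K$, the function $\Phi u$ is $L$-Lipschitz, and $\Phi$ is continuous on $C(K)$. If $u+\epsilon W$ is convex, then $g_u$ is convex, since marginals of log-concave functions are log-concave \cite{Pre}. By (C) and H\"older's inequality, so is
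\[
\Phi u(y)+\epsilon W(y)=\epsilon\log\int\exp\Big(\frac{g_u(y+z)-\theta(z)}{\epsilon}+W(y)-V(y+z)\Big)dz .
\]
Fix $y_0\in K$. The $L$-Lipschitz functions $u$ with $u(y_0)=0$ and $u+\epsilon W$ convex form a non-empty compact convex set. By Schauder's theorem, one of them, $u_\epsilon$, satisfies $\Phi u_\epsilon=u_\epsilon+c$ for a constant $c$. The measure
\[
e^{(g_{u_\epsilon}(x)-u_\epsilon(y)-\theta(x-y))/\epsilon}\,d\mu(x)\,d\nu(y)
\]
has marginals $\mu$ and $e^{c/\epsilon}\nu$, so $c=0$. Its relative entropy with respect to $\mu\otimes\nu$ is non-negative, whence $\T_\theta(\mu,\nu)\leq\int g_{u_\epsilon}d\mu-\int u_\epsilon\,d\nu$.

Along a sequence $\epsilon\to0$, $u_\epsilon$ converges uniformly to a convex function $f$ on $K$. Then $g_{u_\epsilon}$ converges to $Q^\theta f(x)=\min_{y\in K}\{f(y)+\theta(x-y)\}$, with $g_{u_\epsilon}-\theta$ uniformly bounded. For any coupling $(X,Y)$, Jensen's inequality gives
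\[
\T_\theta(\mu,\nu)\leq\E\,Q^\theta f(X)-\E f(Y)\leq\E\,\theta\big(X-\E(Y|X)\big).\qedhere
\]
\end{proof}

\section{Weak transport between two copies}
The preceding converse uses only quadratic costs, but arbitrarily many copies. With general costs and one Gaussian measure, two copies suffice.

\begin{The}\label{two}
Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ belong to $\cP_2(\RR^n)$, with $V,W\in C^2(\RR^n)$, and assume that $\mu$ or $\nu$ is Gaussian. Then
\[
\tbar_\theta(\nu\otimes\nu\,|\,\mu\otimes\mu)=\T_\theta(\mu\otimes\mu,\nu\otimes\nu)
\]
for every cost $\theta$ on $\RR^{2n}$ if and only if $\Hess V(x)\leq\Hess W(y)$ for all $x,y$.
\end{The}

The proof reduces to the plane. There we cut the two measures by parallel lines until two chords of almost equal length are matched. Successive cuts are familiar from the localization method \cite{KLS}; here each cut must also be enforced by a convex cost.

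\subsection{Cutting a transport problem}
Let $\mu,\nu\in\cP_2(\RR^2)$ have positive densities. A \emph{cell} is a triple $(E,F,G)$ of closed convex sets. A \emph{plan of the cell} is a coupling of $\mu|_E$ and $\nu|_F$ with $x-y\in G$ almost everywhere.

A \emph{cut} is a pair of affine functions $\alpha(x)=l(x)-c$ and $\beta(y)=l(y)-c'$ with the same linear part $l\neq0$. It is \emph{admissible} if some plan of the cell satisfies $\beta(y)(\alpha(x)-\beta(y))\geq0$ almost everywhere. It produces the cell
\[
\big(E\cap\{\alpha\leq0\},\ F\cap\{\beta\leq0\},\ G\cap\{l\leq c-c'\}\big).
\]
We call $\{l=c-c'\}$ the \emph{difference line} of $\{\alpha=0\}$ and $\{\beta=0\}$.

In given linear coordinates, the Knothe map $K(y)=(K_1(y_1),K_2(y_1,y_2))$ from $\nu|_F$ to $\mu|_E$ matches the first marginals, and then the conditional laws, by increasing maps.

\begin{Lem}\label{cuts}
Assume that $\tbar_\theta(\nu|\mu)=\T_\theta(\mu,\nu)$ for every superlinear cost $\theta$. Let $(E,F,G)$ be obtained from $(\RR^2,\RR^2,\RR^2)$ by finitely many admissible cuts. Suppose that, on the interior of $F$, the Knothe map $K$ is continuous and $K(y)-y$ lies in the interior of $G$. Then $K_2(y)-y_2$ is non-decreasing in $y_2$ on the interior of $F$.
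\end{Lem}

\begin{proof}
Let $(E_j,F_j,G_j)$, $0\leq j\leq J$, be the successive cells. Associate with the $j$-th cut the cost $\theta_j(z)=(l(z)-c+c')_+$, so that $G_j=\{\theta_1=\dots=\theta_j=0\}$. Add $\theta_{J+1}(z)=z_1^2$ and $\theta_{J+2}(z)=z_2^2$. The functionals $L_j(\pi)=\int\theta_j(x-y)\,d\pi$ are continuous on the compact set $\Pi_0$ of couplings of $\mu,\nu$. Let $\Pi_j$ be the set of minimizers of $L_j$ on $\Pi_{j-1}$.

We claim that, for $j\leq J$, the restriction of any $\pi\in\Pi_j$ to $E_j\times F_j$ is a plan of the $j$-th cell. Assume this for $j-1$. Exchanging one plan of cell $j-1$ for another does not change $L_1,\dots,L_{j-1}$. So the restriction of $\pi\in\Pi_j$ to $E_{j-1}\times F_{j-1}$ minimizes the integral of $\theta_j$ among these plans. Now
\[
\theta_j(x-y)\geq\alpha(x)_+-\beta(y)_+,
\]
with equality exactly when $\beta(\alpha-\beta)\geq0$. The integral of the right side is the same for all plans. By admissibility, equality holds almost everywhere for our minimizer. Since lines are null sets, $\alpha$ and $\beta$ then have the same sign, and $\theta_j=0$ where they are negative. This proves the claim.

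Among all couplings of $\mu|_E$ and $\nu|_F$, the Knothe coupling is the only one that minimizes first the integral of $z_1^2$ and then that of $z_2^2$. It is a plan of the last cell. By the same exchange argument, every element of $\Pi_{J+2}$ restricts to it.

For continuous functions $L,L'$ on a compact space, the minimizers of $ML+L'$ approach, as $M\to\infty$, the set of minimizers of $L'$ on $\operatorname{argmin}L$. Apply this successively on $\Pi_J,\Pi_{J-1},\dots,\Pi_0$. We obtain costs
\[
\theta^{(m)}=\sum_{j\leq J+1}M_{j,m}\theta_j+\theta_{J+2},\qquad M_{j,m}>0,
\]
with optimal plans $\pi_m$ whose limit points lie in $\Pi_{J+2}$. It follows that $\int_{\{y\in F\}}\min(1,\|x-K(y)\|)\,d\pi_m\to0$. Along a subsequence, for almost every $y\in F$, there are points $x_m(y)\to K(y)$ with $(x_m(y),y)\in\operatorname{supp}\pi_m$.

On the interior of $G$ we have $\theta^{(m)}(z)=M_{J+1,m}z_1^2+z_2^2$. Two points $(x,y)$, $(\tilde x,\tilde y)$ of $\operatorname{supp}\pi_m$ with displacements in this interior must satisfy
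\begin{equation}\label{mono}
\big\langle\nabla\theta^{(m)}(x-y)-\nabla\theta^{(m)}(\tilde x-\tilde y),\,y-\tilde y\big\rangle\geq0 .
\end{equation}
Otherwise, take two small parts of $\pi_m$ of equal mass near these points and pair them. Move the two target points in each pair towards each other by the same small fraction of their distance. This lowers the cost, and the new second marginal is dominated by $\nu$ in the convex order. By \eqref{order}, this contradicts the assumed equality.

Apply \eqref{mono} to $(x_m(y),y)$ and $(x_m(\tilde y),\tilde y)$ with $y_1=\tilde y_1$, and let $m\to\infty$. The conclusion follows from Fubini's theorem and the continuity of $K$.
\end{proof}

We will check admissibility using the following observation. Let $E,F$ be trapezoids whose corresponding sides are parallel, and consider the Knothe map which matches chords parallel to the bases. Suppose that the map between the marginals, and each map between chords, strictly increases the distance from an interior point to both endpoints. This holds in particular if both diagonal derivatives exceed $1$. For each pair of sides, oriented so that $E\subset\{\alpha\leq0\}$ and $F\subset\{\beta\leq0\}$, we then have $\alpha(K(y))<\beta(y)$ in the interior of $F$. Thus
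\begin{equation}\label{trap}
K(y)-y\text{ lies strictly inside the trapezoid bounded by the difference lines.}
\end{equation}

\subsection{An obstruction in the plane}
\begin{Pro}\label{plane}
For $i=1,2$, let $\mu_i=e^{-V_i}dx$ and $\nu_i=e^{-W_i}dy$ belong to $\cP_2(\RR)$, with $V_i,W_i\in C^2(\RR)$. Let $S_i$ be the increasing map from $\nu_i$ to $\mu_i$. Assume that, for each $i$, there is a point $t$ with
\begin{equation}\label{bad}
V_i''(S_i(t))>\max\big(0,W_i''(t)\big).
\end{equation}
Set $\mu=\mu_1\otimes\mu_2$ and $\nu=\nu_1\otimes\nu_2$. Then $\tbar_\theta(\nu|\mu)<\T_\theta(\mu,\nu)$ for some superlinear cost $\theta$.
\end{Pro}

\begin{proof}
Assume equality for all superlinear costs. Write $\mu=e^{-V}dx$, $\nu=e^{-W}dy$ and $S=(S_1,S_2)$.

{\bf Step 1.} \textit{Choice of a point and a direction.}

The Brenier map from $\mu$ to $\nu$ is $S^{-1}$, so $S_i'\geq1$ by theorem \ref{GJ}. Consider an open interval on which \eqref{bad} holds. There $S_i'$ is not constant on any subinterval, since this would give $W_i''=S_i'^2\,V_i''\circ S_i\geq V_i''\circ S_i$. Moreover, $m_i=V_i'\circ S_i-W_i'$ is strictly increasing there.

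We can therefore choose $\bar y=(\bar y_1,\bar y_2)$ in these intervals with $m_i(\bar y_i)\neq0$ and, after exchanging the indices if necessary,
\[
\lambda:=S_1'(\bar y_1)>\lambda_0:=S_2'(\bar y_2)>1 .
\]
Put $e=(e_1,1)$ with $e_1=-m_2(\bar y_2)/m_1(\bar y_1)$. Translate the two measures so that $\bar y=S(\bar y)=0$. Then
\[
\partial_eV(0)=\partial_eW(0),\qquad\kappa:=\partial_{ee}V(0)-\partial_{ee}W(0)>0,\qquad e^{V(0)-W(0)}=\lambda\lambda_0=:r .
\]
In what follows, $w\to0$ and $h=w^2$.

{\bf Step 2.} \textit{A cell with two sides parallel to $e$.}

Cut out $F=[-w,2w]\times[-h,h]$ and $E=S(F)$. The plan induced by $S$ shows that these four cuts are admissible.

Pass to the coordinates $(u,v)$ of the point $u(1,0)+ve$. Cut $F$ along $u=0$ and $u=w$, and cut $E$ along the lines $u=a_0$ and $u=a_1$ which give corresponding pieces equal mass. The conditional means of $\nu_2$ on $[-h,h]$ and of $\mu_2$ on $S_2([-h,h])$ are $O(h^2)$. The equation for $a_0$ therefore reads $F_{\mu_1}(a_0)=F_{\nu_1}(0)+O(h^2)$, in terms of distribution functions. As $F_{\nu_1}(0)=F_{\mu_1}(0)$, we get $a_0=O(h^2)$.

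Rescale $u$ by $1/w$ and $v$ by $1/h$. The densities converge uniformly to constants with ratio $r$. The pieces of $F$ converge to rectangles, and those of $E$ to their images by $\operatorname{diag}(\lambda,\lambda_0)$. On each piece take the Knothe map which treats $v$ first. Its diagonal derivatives are ratios of marginal and of conditional densities, so they converge uniformly to $\lambda_0$ and $\lambda$. Hence \eqref{trap} applies. The four lateral difference lines converge to the distinct lines $u=j(\lambda-1)$, $j=-1,0,1,2$. So the three difference trapezoids tile $G$, in the same order as the pieces, and both cuts are admissible.

Keep the middle cell and move the origin for $\mu$ to $(a_0,0)$. Now
\begin{equation}\label{grad}
\partial_eV(0)-\partial_eW(0)=O(h^2),
\end{equation}
where derivatives of $V,W$ always refer to the unscaled variables. In the rescaled coordinates, $F=[0,1]\times[-1,1]$, and $E$ is a rectangle with left side on $u=0$ which converges to $[0,\lambda]\times[-\lambda_0,\lambda_0]$.

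{\bf Step 3.} \textit{Two wedges with almost equal left sides.}

Fix a small $b>0$, independent of $w$, and put
\[
k=2b^2h^2\kappa,\qquad\delta=k/16 .
\]
Cut $F$ along $v=\pm(b+s_\pm u)$ and $E$ along $v=\pm(b(1+\delta)+s_\pm u)$. The slopes $s_\pm$ are chosen so that the upper pieces have equal mass, and likewise the lower pieces. In the limit, each condition becomes
\[
r\Big(1-b-\frac s2\Big)=\lambda\Big(\lambda_0-b-\frac{s\lambda}2\Big),\qquad\text{that is,}\qquad s=\frac{2b(\lambda_0-1)}{\lambda-\lambda_0}>0 .
\]
This is a simple root, so exact solutions $s_\pm\to s$ exist by the intermediate value theorem. For small $b$ and $w$, the difference lines $v=\pm(b\delta+s_\pm u)$ meet neither each other nor the top or bottom of $G$ inside $G$. They divide it into three trapezoids.

On each of the three pieces take the Knothe map which treats $u$ first. On the outer pieces its diagonal derivatives are close to $\lambda$ and $\lambda_0$ when $b$ and $w$ are small, so \eqref{trap} applies.

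Let $K$ be the map on the middle piece, and write $\tilde u=K_1(u)$. In the limit,
\[
(b+s\tilde u)^2-b^2=r\big((b+su)^2-b^2\big),\qquad\text{hence}\qquad\frac{d\tilde u}{du}=r\,\frac{b+su}{b+s\tilde u}\geq\sqrt r>1 .
\]
For small $w$, the derivative $K_1'$ is therefore bounded, and bounded below by a constant greater than $1$.

{\bf Step 4.} \textit{The maps between the chords of the wedges.}

In the unscaled variables, write the matched chords at $u\in[0,1]$ and $\tilde u$ as $y+t\ell e$ and $x+t\tilde\ell e$, with $|t|\leq1/2$. Their midpoints $x,y$ are $O(wu)$. With $\bar s=s_++s_-$, we have
\[
\ell=h(2b+\bar su),\qquad\tilde\ell=h\big(2b(1+\delta)+\bar s\tilde u\big),\qquad\tilde\ell/\ell=1+\delta+\omega .
\]
By step 3, $cu\leq\omega\leq Cu$ for constants $c,C>0$ independent of $w$.

Let $\mathcal E$ denote any error of size $o(h^2)+O(hu)$, uniformly in $u$ and $t$. By \eqref{grad},
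\[
\tilde\ell\,\partial_eV(x)-\ell\,\partial_eW(y)=O(h^3+hu).
\]
Taylor's formula then gives
\[
V(x+t\tilde\ell e)-W(y+t\ell e)=V(x)-W(y)+kt^2+\mathcal E .
\]
Let $p$ and $\tilde p$ be the conditional densities of $\nu$ and $\mu$ on these chords, in the variable $t$. Both are $1+O(h)$, with $O(h)$-Lipschitz logarithms. Since both have integral $1$, we obtain $p/\tilde p=1+k(t^2-1/12)+\mathcal E$. The increasing map $\tau$ from $p$ to $\tilde p$ thus satisfies $\tau(t)-t=O(h^2+hu)$, and
\[
\tau'(t)=\frac{p(t)}{\tilde p(\tau(t))}=1+k\Big(t^2-\frac1{12}\Big)+\mathcal E .
\]
Multiplying by $\tilde\ell/\ell$, we find
\begin{equation}\label{key}
\partial_vK_2-1=\omega+k\Big(t^2-\frac1{48}\Big)+\mathcal E .
\end{equation}

For small $w$, the term $\omega$ dominates the part $O(hu)$ of the error. The mean of $t^2$ over $[-1/2,t_0]$ is $(t_0^2-t_0/2+1/4)/3\geq1/16$, and the same bound holds on $[t_0,1/2]$. So the mean of \eqref{key} over each such interval is positive. In other words, each map between chords strictly increases the distance to both endpoints. Hence \eqref{trap} holds on the middle piece too. The cuts of step 3 are therefore admissible, and lemma \ref{cuts} applies to the middle cell.

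At $t=u=0$, however, \eqref{key} equals $-k/48+o(h^2)<0$. Fix $w$ small. By continuity, $K_2-v$ is strictly decreasing in $v$ near some interior point of the wedge. This contradicts lemma \ref{cuts}.
\end{proof}

\subsection{Proof of Theorem \ref{two}}
\begin{proof}
Sufficiency follows from theorem \ref{main}. Conversely, assume equality for all costs, and suppose that $\partial_{ee}V(x_0)>\partial_{ee}W(y_0)$. One of these two second derivatives is a positive constant. If $n=1$, condition \eqref{bad} holds and proposition \ref{plane} gives a contradiction.

If $n>1$, make $e$ the last basis vector and condition on the first $n-1$ coordinates. Let $R$ be the Brenier map between the marginals $\mu',\nu'$. Almost every conditional law is in $\cP_2(\RR)$, with density proportional to the restriction of $e^{-V}$ or $e^{-W}$. The pair $(\mu_{x'},\nu_{R(x')})$ satisfies \eqref{bad} for $x'$ in a set $A$ with $\mu'(A)>0$. Indeed, it is enough that $R(x')$ be close to $y_0'$ if $\mu$ is Gaussian, and that $x'$ be close to $x_0'$ if $\nu$ is Gaussian.

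Apply lemma \ref{cond} to $(\mu\otimes\mu,\nu\otimes\nu)$, with the marginal map $R\times R$. Use the countable family of costs on $\RR^2$ which are maxima of $0$ and finitely many affine functions with rational coefficients. Every superlinear cost is an increasing limit of these. So, for almost every $(x_1',x_2')\in A\times A$, the weak and classical costs between $\mu_{x_1'}\otimes\mu_{x_2'}$ and $\nu_{R(x_1')}\otimes\nu_{R(x_2')}$ agree for all superlinear costs. This contradicts proposition \ref{plane}.
\end{proof}

\section{Applications}
\subsection{Caffarelli's bound as an identity}
For absolutely continuous $\mu$, let $L(\mu,\nu)\in(0,\infty]$ be the supremum of the Lipschitz constants of the Brenier maps from $B\#\mu^{\otimes N}$ to $B\#\nu^{\otimes N}$, over all $N$ and all invertible linear maps $B$.

\begin{Cor}\label{formula}
Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ belong to $\cP_2(\RR^n)$, with $V,W\in C^2(\RR^n)$. If the pair is not homothetic, then
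\[
L(\mu,\nu)^2=\sup_{e\neq0}\ \frac{\sup_x\partial_{ee}V(x)}{\inf_y\partial_{ee}W(y)},
\]
where the quotient is $+\infty$ if its denominator is not positive.
\end{Cor}

\begin{proof}
For $L>0$, we have $L(\mu,\nu)\leq L$ exactly when $\mu$ and the image of $\nu$ by $y\mapsto y/L$ satisfy statement (ii) of theorem \ref{main}. This is equivalent to $\Hess V(x)\leq L^2\Hess W(y)$ for all $x,y$.
\end{proof}

\subsection{A simple example}
Let $\gamma$ be the standard Gaussian measure on $\RR$, and let $\nu=e^{-W}dy$ be its image by $T(x)=x/2+\sin(2x)/8$. Since $1/4\leq T'\leq3/4$, the Brenier map from $\gamma^{\otimes N}$ to $\nu^{\otimes N}$ is $3/4$-Lipschitz for every $N$. Differentiating $W(T(x))=x^2/2+\log T'(x)+\mathrm{const}$ twice gives $\frac9{16}W''(0)=-\frac13$. By corollary \ref{formula}, $L(\gamma,\nu)=\infty$. By theorem \ref{two}, the weak and classical costs between $\gamma\otimes\gamma$ and $\nu\otimes\nu$ differ for some cost. On the line they agree for all costs, since $T$ is increasing and $1$-Lipschitz \cite{Shu,BBP}. Thus two copies cannot be replaced by one in theorem \ref{two}.

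\subsection{Invariant contraction criteria}
Our last result shows that a contraction criterion which goes beyond (C), other than a homothety of fixed ratio, must lose stability under products or under linear changes of variables.

\begin{Cor}
Let $\mathcal K$ be a class of non-degenerate contracting pairs with finite second moments, closed under products and invertible linear maps. Then either every member of $\mathcal K$ satisfies $\mathrm{(C)}$, or all its members are homothetic with one common ratio.
\end{Cor}

\begin{proof}
Every member satisfies statement (ii) of theorem \ref{main}. Suppose that $P\in\mathcal K$ fails (C), and let $Q\in\mathcal K$. Then $P\otimes Q$ also fails (C), since restricting its potentials to generic slices would give (C) for $P$. By theorem \ref{main}, $P\otimes Q$ is homothetic. So $P$ and $Q$ are homothetic with the same ratio.
\end{proof}

\end{document}
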